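# On Equivalence of Vector and Matrix Lifting: A Short Primal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Ge, and Wolkowicz showed that the vector-lifting and matrix-lifting semidefinite relaxations give the same bound for quadratic matrix programs whose quadratic terms have the forms $\operatorname{trace}(X^TQX)$ and $\operatorname{trace}(XPX^T)$. Their proof compares the dual programs and assumes strict dual feasibility. We give a short primal proof that needs no constraint qualification. A feasible point of the small relaxation has two Schur complements of equal trace, and their normalized Kronecker product yields a feasible point of the large relaxation with the same objective value.

*Key words:* semidefinite programming relaxations; quadratic matrix programming; partial trace; Kronecker product

*MSC subject classification:* Primary: 90C20, 90C22; secondary: 15A69

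## 1. Introduction

A quadratic program in an $n\times r$ matrix variable $X$ has two natural semidefinite programming (SDP) relaxations. *Vector lifting* linearizes $\operatorname{vec}(X)\operatorname{vec}(X)^T$ and uses a semidefinite constraint of order $nr+1$. *Matrix lifting*, when it applies, linearizes only $XX^T$ and $X^TX$ and uses constraints of order $n+r$. We give an elementary proof that the smaller relaxation loses nothing.

For problems involving only $XX^T$, the equivalence was proved under a constraint qualification by Beck [1], and without one by Ding et al. [4, Theorem 2.1]. The main result of Ding et al. [4, Theorem 3.1] allows both products, provided that the dual of the vector lifting is strictly feasible. Their proof is the only earlier one that we know for this case. It applies strong duality to both relaxations, expresses the dual objectives through Moore–Penrose pseudoinverses, invokes a result of Beck on nonnegative quadratic matrix functions, and matches the resulting expressions on three orthogonal subspaces. We replace these steps by the single formula (5) below, which also removes the hypothesis.

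The idea behind that formula is standard in other fields. Two density matrices are always the partial traces of their tensor product (e.g., Carlen et al. [2, §1.1]), and the same calculation gives the row and column second moments of a matrix normal distribution (Gupta and Nagar [5, Chapter 2]). Related constructions occur in optimization with block diagonal data. Wang and Kılınç-Karzan [6, §4.2] use matrices of the form $\frac1r I_r\otimes A$, and Cory-Wright and Pauphilet [3, Theorem 3] lift a feasible point by adding a block diagonal matrix to a rank-one matrix. Our contribution is to apply the tensor product construction to the two Schur complements of the matrix lifting.

### 1.1. Preliminaries

We keep the problem names of Ding et al. [4]. Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $C\cdot X:=\operatorname{trace}(C^TX)$. Throughout, $x:=\operatorname{vec}(X)$ is the vector of stacked columns of $X$. A matrix $W\in\mathcal S^{nr}$ is divided into $n\times n$ blocks $W^{ik}$, $i,k=1,\dots,r$. For $A\in\mathcal S^n$ and $B\in\mathcal S^r$, the Kronecker product $B\otimes A$ has blocks $B_{ik}A$.

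The data are $Q_j\in\mathcal S^n$, $P_j\in\mathcal S^r$, $C_j\in\mathbb R^{n\times r}$, and $\beta_j\in\mathbb R$, for $j=0,\dots,m$. With
$$
q_j(X):=\operatorname{trace}(X^TQ_jX)+\operatorname{trace}(XP_jX^T)+2C_j\cdot X+\beta_j,
$$
the quadratic matrix program is
$$
(\mathrm{QMP}_2)\qquad \min\{q_0(X):\ q_j(X)\le 0,\ j=1,\dots,m,\ \ X\in\mathbb R^{n\times r}\}.
$$
The special case in which every $P_j=0$ is called $\mathrm{QMP}_1$. Substituting $Y_V\in\mathcal S^{nr}$ for $xx^T$, or $Y_1\in\mathcal S^n$ and $Y_2\in\mathcal S^r$ for $XX^T$ and $X^TX$, turns $q_j$ into
$$
\begin{aligned}
v_j(X,Y_V)&:=(I_r\otimes Q_j+P_j\otimes I_n)\cdot Y_V+2C_j\cdot X+\beta_j,\\
g_j(X,Y_1,Y_2)&:=Q_j\cdot Y_1+P_j\cdot Y_2+2C_j\cdot X+\beta_j.
\end{aligned}
$$
Optimal values are infima, with $\inf\emptyset=+\infty$. We write each constraint $\left[\begin{smallmatrix}I&U^T\\U&Y\end{smallmatrix}\right]\succeq0$ in its equivalent Schur complement form $Y\succeq UU^T$.

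The proofs rest on the fact that a matrix is positive semidefinite exactly when it is a finite sum of matrices $ww^T$. In particular, a positive semidefinite matrix with zero trace is zero. Also, $A,B\succeq0$ implies $B\otimes A\succeq0$, because $(bb^T)\otimes(aa^T)=(b\otimes a)(b\otimes a)^T$.

### 1.2. Outline

Section 2 motivates the construction with $\mathrm{QMP}_1$. The complete proof of the main result, Theorem 3.1, is in §3.1 and does not depend on §2. Conic constraints are treated in §3.2, and we conclude in §4.

## 2. Quadratic matrix programming: One-sided terms

Suppose that every $P_j=0$. Then $g_j$ does not involve $Y_2$, and the two relaxations are
$$
\begin{aligned}
(\mathrm{VSDR}_1)\quad \mu^*_{V1}&:=\inf\{v_0(X,Y_V):\ v_j(X,Y_V)\le0,\ j=1,\dots,m,\ \ Y_V\succeq xx^T\},\\
(\mathrm{MSDR}_1)\quad \mu^*_{M1}&:=\inf\{g_0(X,Y_1):\ g_j(X,Y_1)\le0,\ j=1,\dots,m,\ \ Y_1\succeq XX^T\}.
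\end{aligned}
$$

**Theorem 2.1** (Ding et al. [4, Theorem 2.1]). *For every instance of* $\mathrm{QMP}_1$, *we have* $\mu^*_{V1}=\mu^*_{M1}$.

*Proof.* Whenever $Y_1=\sum_iY_V^{ii}$, we have $v_j(X,Y_V)=g_j(X,Y_1)$ for all $j$. If $Y_V\succeq xx^T$, then adding the diagonal blocks gives $Y_1\succeq XX^T$. Conversely, given $Y_1\succeq XX^T$, the matrix
$$
Y_V:=xx^T+\tfrac1rI_r\otimes(Y_1-XX^T)
$$
satisfies $Y_V\succeq xx^T$, and its diagonal blocks add up to $Y_1$. □

Any positive semidefinite matrix of order $r$ and trace one could replace $\frac1rI_r$ here. This freedom allows us to prescribe $Y_2$ as well.

## 3. Quadratic matrix programming: Two-sided terms

### 3.1. Equivalence of the two liftings for QMP₂

The relaxations compared in Ding et al. [4, §3.1] are
$$
\begin{aligned}
(\mathrm{VSDR}_2)\qquad \mu^*_{V2}:=\inf\ \ &v_0(X,Y_V),\\
\text{s.t.}\ \ &v_j(X,Y_V)\le0,\quad j=1,\dots,m,\\
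&Y_V\succeq xx^T,
\end{aligned}
$$
and
$$
\begin{aligned}
(\mathrm{MSDR}_2)\qquad \mu^*_{M2}:=\inf\ \ &g_0(X,Y_1,Y_2),\\
\text{s.t.}\ \ &g_j(X,Y_1,Y_2)\le0,\quad j=1,\dots,m,\\
&Y_1\succeq XX^T,\quad Y_2\succeq X^TX,\\
&\operatorname{trace}Y_1=\operatorname{trace}Y_2.
\end{aligned}
$$
They are connected by the linear map that sends $W\in\mathcal S^{nr}$ to its pair of *partial traces*,
$$
\mathcal T(W):=\Big(\sum_{i=1}^rW^{ii},\ \big(\operatorname{trace}W^{ik}\big)_{i,k=1}^r\Big)\in\mathcal S^n\times\mathcal S^r.
$$

**Lemma 3.1.** *For all* $X,U\in\mathbb R^{n\times r}$, $W\in\mathcal S^{nr}$, $A\in\mathcal S^n$, *and* $B\in\mathcal S^r$,
$$
v_j(X,W)=g_j(X,\mathcal T(W)),\qquad j=0,\dots,m, \tag{1}
$$
$$
\mathcal T\big(\operatorname{vec}(U)\operatorname{vec}(U)^T\big)=(UU^T,\ U^TU), \tag{2}
$$
$$
\mathcal T(B\otimes A)=\big((\operatorname{trace}B)A,\ (\operatorname{trace}A)B\big). \tag{3}
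$$

*Proof.* The $(i,k)$ block of $I_r\otimes Q_j+P_j\otimes I_n$ is $\delta_{ik}Q_j+(P_j)_{ik}I_n$. Its inner product with $W^{ik}$, summed over $i$ and $k$, is $Q_j\cdot\sum_iW^{ii}+\sum_{i,k}(P_j)_{ik}\operatorname{trace}W^{ik}$. This gives (1). For (2) and (3), apply the definition of $\mathcal T$ to the blocks $u_iu_k^T$ and $B_{ik}A$, respectively, where $u_i$ is the $i$th column of $U$. □

**Theorem 3.1.** *For every instance of* $\mathrm{QMP}_2$, *the map* $(X,Y_V)\mapsto(X,\mathcal T(Y_V))$ *takes the feasible set of* $\mathrm{VSDR}_2$ *onto the feasible set of* $\mathrm{MSDR}_2$ *and preserves the objective value. Hence*
$$
\mu^*_{V2}=\mu^*_{M2}\quad\text{in }[-\infty,+\infty], \tag{4}
$$
*and one infimum is attained if, and only if, the other is.*

#### 3.1.1. Proof of Theorem 3.1

By (1), the map preserves the objective and the $m$ linear inequalities. It remains to deal with the semidefinite and trace constraints.

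Let $(X,Y_V)$ be feasible for $\mathrm{VSDR}_2$, and write $Y_V=xx^T+\sum_\ell\operatorname{vec}(U_\ell)\operatorname{vec}(U_\ell)^T$. By (2), the pair $(Y_1,Y_2):=\mathcal T(Y_V)$ is
$$
Y_1=XX^T+\sum_\ell U_\ell U_\ell^T\succeq XX^T,\qquad Y_2=X^TX+\sum_\ell U_\ell^TU_\ell\succeq X^TX.
$$
The traces agree term by term, so $(X,Y_1,Y_2)$ is feasible for $\mathrm{MSDR}_2$.

Conversely, let $(X,Y_1,Y_2)$ be feasible for $\mathrm{MSDR}_2$. The matrices
$$
A:=Y_1-XX^T,\qquad B:=Y_2-X^TX
$$
are positive semidefinite and have the same trace $\tau\ge0$. If $\tau=0$, then $A=0$ and $B=0$, and we take $Y_V:=xx^T$. Otherwise we take
$$
\boxed{\,Y_V:=xx^T+\frac1\tau\,B\otimes A.\,} \tag{5}
$$
In both cases $Y_V\succeq xx^T$, and (2) and (3) give
$$
\mathcal T(Y_V)=(XX^T+A,\ X^TX+B)=(Y_1,Y_2).
$$
Thus $(X,Y_V)$ is feasible for $\mathrm{VSDR}_2$ and is mapped to $(X,Y_1,Y_2)$. □

**Remark 3.1.** The map $\mathcal T$, identity (1), and the inequality $\mu^*_{M2}\le\mu^*_{V2}$ already appear in Ding et al. [4, Lemma 3.1 and Corollary 3.1]. The simplification is in the converse. Those authors turn to duality because the entries of $Y_V$ that occur in $\mathcal T(Y_V)$ form a nonchordal pattern, for which a semidefinite completion need not exist. However, only certain sums of these entries are prescribed. Formula (5) chooses all entries at once, so no completion problem arises.

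#### 3.1.2. An instance with a duality gap

For $\lambda\in\mathbb R^m_+$, put $Q_\lambda:=Q_0+\sum_{j=1}^m\lambda_jQ_j$, and define $P_\lambda$ likewise. Feasibility of the dual of $\mathrm{VSDR}_2$ requires
$$
I_r\otimes Q_\lambda+P_\lambda\otimes I_n\succeq0\quad\text{for some }\lambda\in\mathbb R^m_+. \tag{6}
$$
The original theorem is (4) under the strict version of (6) (Ding et al. [4, (21)]). The next example shows that Theorem 3.1 also covers instances where the dual value differs from the primal one.

**Example 3.1.** Take $n=r=2$, $m=1$, $C_0=C_1=0$, $\beta_0=\beta_1=0$, and
$$
Q_0=P_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q_1=P_1=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
$$
In $\mathrm{MSDR}_2$ we have $Y_1,Y_2\succeq0$ and $(Y_1)_{11}+(Y_2)_{11}\le0$. Hence the first rows of $Y_1$ and $Y_2$ vanish, and so does the objective. The origin is feasible, so $\mu^*_{V2}=\mu^*_{M2}=0$.

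On the other hand, $Q_\lambda=P_\lambda$ has determinant $-1$ for every $\lambda$, so it has an eigenvector $w$ with eigenvalue $\theta<0$. Then $w\otimes w$ is an eigenvector of the matrix in (6) with eigenvalue $2\theta<0$. The dual is therefore infeasible, and its value is $-\infty$.

### 3.2. Additional conic constraints

The model $\mathrm{QMP}_3$ of Ding et al. [4, §3.2] has an extra variable $Z$ in a convex cone $K$, and a term $H_j\cdot Z$ is added to each $q_j$. Its two relaxations add the same term to $v_j$ and $g_j$ and retain the constraint $Z\in K$.

**Corollary 3.1.** *For every instance of* $\mathrm{QMP}_3$, *the vector-lifting and matrix-lifting relaxations have the same optimal value in* $[-\infty,+\infty]$.

*Proof.* Fix $Z\in K$ and apply Theorem 3.1 with $\beta_j+H_j\cdot Z$ in place of $\beta_j$. Then take the infimum over $Z\in K$. □

## 4. Conclusion

The two bounds for $\mathrm{QMP}_2$ coincide because the feasible set of the matrix lifting is exactly the image of the feasible set of the vector lifting under the partial traces. The proof needs only three block identities and the Kronecker product (5). It is also constructive: every feasible or optimal point of the small relaxation gives, in closed form, a feasible or optimal point of the large one with the same $X$.
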